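# Sacrifice in $k$-Capture, or the Lion Bites Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-capture game of Bopardikar and Suri, a pack of hyenas chases an equally fast lion in $\mathbb R^m$, in alternating moves. The pack wins when $k$ hyenas reach the lion together, and it can force this exactly when the lion lies in the interior of its $k$-Hull. That game lets a hyena walk away when the lion lands on it. We ask what happens if the lion holds it down instead. Suppose that $m,k\ge2$ and that every hyena starts more than one step from the lion. We prove that a lion in the interior of the $(k+1)$-Hull can be captured with the loss of at most one hyena, and that a lion in the interior of the $\lceil 3k/2\rceil$-Hull can be captured without loss. In the plane, both numbers are best possible. In particular, for $k\ge3$ there are planar positions that the pack can win only by sacrificing a member.

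## 1 Introduction

We study a pursuit game in which the evader is dangerous. A lion and $n$ hyenas move alternately in $\mathbb R^m$, with steps of length at most one. If at least $k$ hyenas stand at the lion's location at the end of a round, the lion is captured. A smaller group standing there is destroyed. These are the rules of Bopardikar and Suri [5], and we add one more: a hyena on which the lion lands is *pinned*, and cannot move in that round. It dies unless $k-1$ others join it at once.

For $k=1$, the lion can be captured exactly when it lies in the interior of the pursuers' convex hull. This is due to Pshenichnyi [9] in continuous time, and to Kopparty and Ravishankar [8] in discrete time. Simultaneous capture by $k$ pursuers was characterized by Blagodatskikh [1] in continuous time, and in [5] in discrete time, where the convex hull is replaced by the $k$-Hull [7]. A footnote in [5] observes that the lion can never force a kill, because the hyenas move second, and raises the possibility of strategies that sacrifice hyenas. In that game, sacrifice is never needed.

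Evaders that attack have been studied on graphs, in the game of Cops and Attacking Robbers of Bonato et al. [4]; see also [6]. There a cop is made safe by a backup on the same or an adjacent vertex, and doubling every cop always works. In Euclidean space, Blagodatskikh [2] and Blagodatskikh and Bannikov [3] treat simultaneous capture of an evader that has defenders, each of which dies with the pursuer it meets. Our lion can kill any number of times. Our hyenas also cannot choose where they start, and a hyena that leaves its post to back up another may open an escape route. We know of no earlier treatment of this situation.

The difficulty is that a hyena may be unable to attack without first entering the lion's reach. One might expect the lion to pick off the hyenas one after another as they come in. We prove three results to the contrary, for $k\ge2$ and for hyenas that start out of reach.

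First, in every dimension $m\ge2$, a lion in the interior of the $(k+1)$-Hull can be captured, and it kills at most once. Second, a lion in the interior of the $\lceil3k/2\rceil$-Hull can be captured without loss. Third, in the plane neither number can be lowered. Thus one sacrifice does the work of about $k/2$ further layers of hyenas.

The strategies of [5, 8] keep the direction from the lion to each hyena fixed. Our main tool changes these directions. However the lion moves, the pack can squeeze itself into two narrow opposite cones, without entering the lion's reach and without weakening the encirclement.

Section 2 defines the game and proves the lower bounds. Section 3 gives the strategies. Section 4 treats a lion that kills instantly, and Section 5 lists what remains open.

## 2 Problem Formulation and Lower Bounds in the Plane

Let $z_i$ be the *offset* of hyena $i$, that is, its position minus the lion's. In each round the lion first takes a step $u$ with $|u|\le1$. If $u=z_i$, hyena $i$ is pinned and its new offset is $0$. Every other hyena, knowing $u$, chooses a new offset $z_i'$ with

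$$|z_i'-z_i+u|\le1. \tag{1}$$

In particular it can *hold*, by taking $z_i'=z_i$. If at least $k$ new offsets are $0$, the lion is captured. Otherwise the hyenas with offset $0$ are *lost*. As in [5], two hyenas may share a point only at capture.

A hyena is *exposed* if $|z_i|\le1$, so that the lion can pin it. An exposed hyena is *protected* if at least $k$ hyenas, itself included, lie within distance one of it. Pinning a protected hyena allows immediate capture, while pinning an unprotected one kills it. Protection is the analogue of backup in [4]; the strategy of [5] for bounded arenas also keeps its pursuers within one step of each other.

Throughout, $m\ge2$ and **no hyena is exposed initially**. In Sections 2 and 3 we assume $k\ge2$.

### 2.1 Depth and the $k$-Hull

The $D$-Hull of the pack consists of the points $p$ such that every closed half-space containing $p$ contains at least $D$ hyenas.

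**Definition 1 (Depth and margin).** The *depth* of a position is the minimum, over unit vectors $u$, of the number of hyenas with $z_i\cdot u>0$. The *$D$-margin* is the minimum, over unit vectors $u$, of the $D$-th largest of the numbers $z_i\cdot u$.

By compactness, the depth is at least $D$ exactly when the $D$-margin is positive. Moving each offset by less than this margin keeps the depth at least $D$. It follows that the depth is at least $D$ exactly when the lion is in the interior of the $D$-Hull. Applying one invertible linear map to all offsets does not change the depth.

The next lemma is the necessary condition of [5].

**Lemma 2.1.** *If fewer than $k$ hyenas satisfy $z_i\cdot u>0$ for some unit vector $u$, the lion escapes by taking the step $u$ forever.*

*Proof.* By (1), the numbers $z_i\cdot u$ never increase. A hyena with $z_i\ne0$ and $z_i\cdot u\le0$ has $|z_i-u|>1$, so it cannot reach the lion. $\square$

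### 2.2 The Lower Bounds

We place the useful hyenas on both flanks of the lion, barely ahead of it. Neither flank is large enough to protect itself, and a hyena that crosses over to help falls behind for good.

**Theorem 2.2.** *Let $m=2$, $k\ge2$ and $k\le D<3k/2$. There is a position of depth $D$, with no hyena exposed, from which the lion can ensure that it is not captured before some hyena is lost. If $D=k$, the lion can escape altogether.*

*Proof.* Put $\ell=1/400$, $n_L=\lceil D/2\rceil$ and $n_R=\lfloor D/2\rfloor$. Since $D\le2k-2$, we have $n_L,n_R\le k-1$. Place

- *left* hyenas at $(\ell,1+j)$ for $1\le j\le n_L$;
- *right* hyenas at $(\ell,-1-j)$ for $1\le j\le n_R$;
- *rear* hyenas at $(-2-j,\pm Y)$ for $1\le j\le D$, where $Y=400(D+2)^2$.

Consider a direction $(\alpha,\beta)\neq0$. If $\alpha>400(D+1)|\beta|$, it has positive inner product with all $D$ left and right offsets. Otherwise it has positive inner product with the $D$ rear offsets whose second coordinate has the sign of $\beta$, or with all rear offsets if $\beta=0$. The direction $(1,0)$ then shows that the depth is exactly $D$.

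The lion plays as follows.

> If some exposed hyena is unprotected, pin it. Otherwise *run*, that is, take the step $u=(1,0)$.

Write offsets as $(x,y)$. Call $x$ the *lead* of a hyena, and say that the hyena is *ahead* if $x>0$. While the lion runs, leads do not increase. In particular, a rear hyena is neither exposed nor within distance one of an exposed hyena.

Suppose the lion is captured before any loss. Then it ran in every round, so every exposed hyena was always protected. Just before the last round, $k$ hyenas satisfy $|z-u|\le1$, which means $0<|z|^2\le2x\le2\ell$. These hyenas are ahead and exposed. Let $\tau\ge1$ be the first time at which some hyena is both ahead and exposed. We will show that fewer than $k$ hyenas are ahead at time $\tau$, a contradiction.

A hyena that is still ahead has given up less than $\ell$ of lead in each round. By (1), its $y$-coordinate has changed by less than $\sqrt{2\ell}<0.08$ per round. Before time $\tau$ it is not exposed, so $|y|>0.99$. Hence, up to and including time $\tau$, left hyenas that are ahead lie in
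$$Q=\{(x,y):x>0,\ y\ge0.9\},$$
and right hyenas that are ahead lie in the mirror image of $Q$.

Every right hyena starts in
$$O=\{z=(x,y): x\le\ell,\ y\le0,\ |z|>1\}.$$
If an offset $z=(x,y)\in O$ becomes $z'$ while the lion runs, then:

**(a)** $z'$ is at distance more than one from every point of $Q$.

**(b)** If the lead of $z'$ exceeds $-1$, then $z'\in O$ or $|z'|\le1$.

For (a), put $s=\ell-x\ge0$ and $t=-y\ge0$. Then $s+t\ge\sqrt{s^2+t^2}\ge|z|-\ell>0.9$. For $q\in Q$,
$$|z-u-q|^2\ge(0.9+s)^2+(0.9+t)^2>5(0.9)^2>4,$$
and (1) gives $|z'-q|>1$.

For (b), put $w=z'+u=(w_1,w_2)$, so that $w_1>0$. The claim is clear if $w_2\le0$. If $w_2>0$, then $|w-z|^2\le1<|z|^2$ gives $|w|^2<2w\cdot z\le2w_1$. Therefore $|z'|^2=|w|^2-2w_1+1<1$.

The rest of the argument is symmetric in the two flanks, so assume that a left hyena is ahead and exposed at time $\tau$. It lies in $Q$ and is protected. Hence at least $k-n_L\ge1$ right hyenas are within distance one of it, and none of these is ahead.

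Follow one of these right hyenas back in time. Its lead exceeds $-1$ at time $\tau$, and so at all earlier times. By (a), it is not in $O$ at time $\tau-1$. Consider the first time at which it is outside $O$. By (b), it is then exposed, so at least $k-n_R$ left hyenas are within distance one of it. By (a), none of these is ahead.

Thus the number of hyenas ahead at time $\tau$ is at most
$$D-(k-n_L)-(k-n_R)=2D-2k<k.$$
This proves the first assertion.

Finally, let $D=k$. The first hyena lost, if there is one, is a left or right hyena. In the round of that loss, leads grow by at most two, so no rear hyena gets ahead. Fewer than $k$ hyenas are then ahead, and the lion escapes by Lemma 2.1. $\square$

## 3 Proof of Sufficiency

The pack first gathers near a line through the lion. We then show that it wins as soon as one end of this line is safe to enter. Finally, we make one end safe in two ways, by offering a bait and by sending escorts.

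Assume that the initial depth is at least $D\ge1$. This implies $n>m$. Let $d=\max_i|z_i|$, and let $\gamma>0$ be the least of the three numbers $1$, $\min_i|z_i|-1$ and the $D$-margin. Below, *polynomial* means bounded by a fixed polynomial in $n$, $d$ and $1/\gamma$.

### 3.1 Geometric Preliminaries and an Aligning Strategy

Write the lion's step as $u=|u|\hat u$ with $\hat u$ a unit vector, chosen arbitrarily if $u=0$. A hyena can move across the lion's path at a cost of only second order.

**Lemma 3.1.** *If $\Delta\cdot\hat u=0$ and $|\Delta|^2\le1/2$, then an unpinned hyena may change its offset by $\Delta-|\Delta|^2\hat u$.*

*Proof.* With $s=|\Delta|^2$, the square of the left side of (1) is $(|u|-s)^2+s\le(1-s)^2+s\le1$. $\square$

The pack can therefore imitate any linear map $S$ close to the identity that satisfies

$$Sx\cdot\hat u=x\cdot\hat u\quad\text{for all }x. \tag{2}$$

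We use two such maps, depending on a small parameter $\eta>0$. Let $|x\wedge y|$ denote the area of the parallelogram spanned by $x$ and $y$.

**Definition 2 (Stretch move).** The map $S$ fixes $\hat u$ and multiplies $\hat u^\perp$ by $1+\eta$.

This map satisfies (2) and shortens no vector. The product of its two smallest singular values is $1+\eta$, so it multiplies every area $|x\wedge y|$ by at least $1+\eta$.

**Definition 3 (Squeeze move).** Given a unit vector $v$, called the *axis*, define $\alpha\in[1,1+\eta]$ by
$$\alpha^2=(\hat u\cdot v)^2+(1+\eta)^2\bigl(1-(\hat u\cdot v)^2\bigr).$$
Let $B$ multiply $v$ by $\alpha$ and $v^\perp$ by $\alpha/(1+\eta)$. By the choice of $\alpha$, the vector $u'=B^{-1}\hat u$ has unit length. Let $R$ be the rotation that takes $u'$ to $\hat u$ and fixes every vector orthogonal to both. Put $S=RB$, and replace the axis by $Rv$.

Since $B$ is symmetric, $Sx\cdot\hat u=Bx\cdot u'=x\cdot\hat u$, which is (2). Both $\|B-I\|$ and $\|R-I\|=|u'-\hat u|$ are at most $\eta$. Relative to the moving axis, the axial component of a vector does not shrink, and the ratio of its transverse to its axial component is divided by $1+\eta$.

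For both moves, $\|S-I\|\le2\eta$ and $\|S\|,\|S^{-1}\|\le1+\eta$.

Squeezing exposes nobody if all axial components exceed one in absolute value. The next lemma supplies such an axis.

**Lemma 3.2.** *Let $0<\lambda\le1/2$, $n>m$ and $L=16n^2/\lambda$. Suppose $x_1,\dots,x_n\in\mathbb R^m$ satisfy $|x_1|\ge1+\lambda$ and $|x_i|\ge L$ for $i\ge2$. Then some unit vector $v$ has $|x_i\cdot v|\ge1+\lambda/2$ for all $i$.*

*Proof.* Put $\theta=\lambda/8$ and $w=x_1/|x_1|+\xi$, where $\xi$ is uniform in the cube $[-\theta/\sqrt m,\theta/\sqrt m]^m$. For $i\ge2$, some coordinate of $x_i$ has absolute value at least $L/\sqrt m$. Conditioning on the other coordinates of $\xi$ gives
$$\Pr\bigl(|x_i\cdot w|\le2\bigr)\le\frac{2m}{\theta L}<\frac1n.$$
Choose $w$ avoiding all these events, and put $v=w/|w|$. For $i\ge2$ we have $|x_i\cdot v|>2/(1+\theta)>1+\lambda/2$. Also
$$x_1\cdot v\ge(1+\lambda)\frac{1-\theta}{1+\theta}\ge(1+\lambda)(1-\lambda/4)\ge1+\lambda/2.\qquad\square$$

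**Proposition 3.3 (Alignment).** *In polynomially many rounds, and without ever exposing a hyena, the pack can force a position of depth at least $D$ in which the offsets are pairwise linearly independent and every direction $z_i/|z_i|$ is within distance $1/200$ of $v$ or $-v$, for one unit vector $v$. The lengths of the offsets and the reciprocal of the $D$-margin are then polynomial.*

*Proof.* Put $\lambda=\gamma/2$ and $h=\gamma/(8n)$.

*The first round.* By (1), hyena $i$ may choose any offset in a unit ball that contains $z_i$. That ball contains a disk of radius $\rho=\gamma/4$ lying within distance $\lambda$ of $z_i$. The points within distance $h$ of a given line cover area at most $4h\rho$ of this disk, and $4nh\rho<\pi\rho^2$. We can therefore choose new offsets $\bar z_1,\bar z_2,\dots$ in these disks, each at distance at least $h$ from the lines spanned by the earlier ones. They have $D$-margin at least $\lambda$, and
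$$1+\lambda\le|\bar z_i|\le d+1,\qquad|\bar z_i\wedge\bar z_j|\ge h\quad(i\ne j).$$

*The ideal motion.* With $L$ as in Lemma 3.2, set
$$\Lambda=\frac{L^2}{h},\qquad M=2\Lambda(d+1),\qquad\zeta=\frac{h}{1000(d+1)},\qquad\eta=\frac{\zeta}{10^{13}M^6}.$$
We maintain a linear map $T$, initially the identity, and call $T\bar z_i$ the *ideal offsets*. In each round $T$ is replaced by $ST$, where $S$ is a Stretch or Squeeze move for the lion's current step.

First make $N_1$ Stretch moves, where $N_1$ is least with $(1+\eta)^{N_1}\ge\Lambda$. Afterwards, for $i\ne j$,
$$|T\bar z_i|\,|T\bar z_j|\ge|T\bar z_i\wedge T\bar z_j|\ge L^2.$$
So at most one ideal offset is shorter than $L$, and all have length between $1+\lambda$ and $M$. Lemma 3.2 now gives an axis.

Then make $N_2$ Squeeze moves, where $N_2$ is least with $(1+\eta)^{N_2}\ge400M$. At the end, the transverse component of each ideal offset is at most $1/400$ of its axial component. At all times,
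$$1+\lambda/2\le|T\bar z_i|\le800M^2,\qquad\|T^{-1}\|\le800M.$$
Bernoulli's inequality gives $N_1+N_2\le801M/\eta$.

*The real motion.* In each round hyena $i$ applies Lemma 3.1 with $\Delta=(S-I)T\bar z_i$. This vector is orthogonal to $\hat u$ by (2), and $|\Delta|\le1600\eta M^2$. Summing the errors, we have at all times
$$|z_i-T\bar z_i|\le\frac{801M}{\eta}\,(1600\eta M^2)^2\le\frac{\zeta}{800M}.$$
Hence $z_i=T(\bar z_i+\xi_i)$ with $|\xi_i|\le\zeta$.

Since $\zeta<\lambda/2$, no hyena is exposed, and the $D$-margin is at least $\lambda/(1600M)$. Since $2(d+1)\zeta+\zeta^2<h$, the offsets remain pairwise independent, and in particular distinct. Finally, $\zeta<1/1000$ shows that each final offset has transverse component less than $1/200$ of its axial component. This gives the bound on the directions. $\square$

### 3.2 A Strategy for the Endgame

Start from the position of Proposition 3.3, and write its offsets as $r_ia_i$ with $|a_i|=1$. The axis $v$ and the directions $a_i$ are fixed from now on. Hyena $i$ belongs to *side* $+$ or side $-$ according as $a_i$ is close to $v$ or to $-v$. Each side has at least $D$ hyenas.

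Choose $c\in(0,1/25]$, with $1/c$ polynomial, so that every unit vector has inner product at least $c$ with at least $D$ of the $a_i$. This plays the role of $\cos\beta_{\max}$ in [5]. Put
$$\varepsilon=c/2,\qquad\delta=c/8.$$

A hyena is *posted* if it keeps to offsets $ra_i$ with $r\ge\varepsilon$ until the capture. Initially all hyenas are posted. A posted hyena is *far* if $r>1+\delta$ and *near* otherwise. A near hyena is *at heel* if $r=\varepsilon$.

A step $u$ *favors* hyena $i$ if $a_i\cdot u\ge c|u|$. Every step favors at least $D$ hyenas. A favored posted hyena may reduce $r$ by any $s\le\min(c,r)$, because
$$|u-sa_i|^2\le|u|^2-2sc|u|+s^2\le1.$$
For the last inequality, the middle expression is convex in $|u|$ and is at most one at $|u|=0$ and $|u|=1$. In particular, a favored hyena at heel can reach the lion.

The next move is the Advance move of [5], which comes from [8], with two fixed stopping distances.

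**Definition 4 (Advance move).** A favored far hyena replaces $r$ by $\max(1+\delta,r-c)$. A favored near hyena that is not at heel replaces $r$ by $\max(\varepsilon,r-c)$.

The first kind of advance exposes nobody. After the second kind,
$$r\le1-7c/8\le1-\varepsilon. \tag{3}$$
The whole pack can make at most $\sum_i(r_i/c+2)$ advances, which is polynomial.

The near hyenas of side $\pm$ lie in the set
$$K_\pm=\{ra:\ \varepsilon\le r\le1+\delta,\ |a|=1,\ |a\mp v|\le1/200\}.$$
Every point of $K_\pm$ is within $0.01$ of the segment $[0,\pm v]$.

**Lemma 3.4.** *Each of $K_+$ and $K_-$ has diameter at most one.*

*Proof.* The function $|ra-r'a'|^2=(r-r')^2+rr'|a-a'|^2$ is convex in $(r,r')$, and $|a-a'|\le0.01$. So it suffices to take $r,r'\in\{\varepsilon,1+\delta\}$. The case $r=r'$ is clear. Otherwise the value is at most $(1-3c/8)^2+10^{-4}c<1$. $\square$

We also allow *parked* hyenas, which hold until the capture. Their offsets must be distinct, nonzero and off the rays of the posted hyenas. No two hyenas can then collide.

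**Definition 5 (Guards).** The *guards* of side $\pm$ are the near posted hyenas of that side, the hyenas at heel on either side, and the parked hyenas that are within distance one of every point of $K_\pm$. A side is *open* if it has at least $k$ guards.

Advances never remove a guard. By Lemma 3.4 and the triangle inequality, a posted hyena with $r\le1-\varepsilon$ is within distance one of every guard of its side. If that side is open, the hyena is therefore protected.

> **Algorithm Endgame.** After each step of the lion:
>
> 1. If $k$ hyenas can be at the lion's new location, capture it.
> 2. Otherwise, advance every favored far hyena, and every favored near hyena that is on an open side and not at heel.
> 3. All other hyenas hold.

The point of Definition 5 is that a hyena at heel guards both sides. As a result, one open side is enough.

**Lemma 3.5.** *Suppose that every surviving hyena is posted or parked, and that*

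1. *every step favors at least $k$ posted hyenas;*
2. *some side is open;*
3. *every hyena now exposed is protected, and stays protected under any sequence of advances.*

*Then Endgame captures the lion without further loss. Every round before the last contains an advance.*

*Proof.* A hyena that becomes exposed does so on an open side and satisfies (3), so it is protected from then on. With the third hypothesis, this shows that every pin results in capture.

Suppose some round has neither a capture nor an advance. Then every favored posted hyena is near, and is either at heel or on a side that is not open. They are not all at heel, since they could then capture the lion. So one side is not open, and the other is. The favored hyenas of the open side are at heel. Hence all favored posted hyenas, of which there are at least $k$, guard the side that is not open. This is a contradiction. $\square$

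### 3.3 Capture with One Loss

Both of our strategies begin with alignment, followed by a *gathering phase*. In this phase, favored far hyenas advance and all others hold, until at least $D$ hyenas are near. Every round of the phase contains an advance, and nobody is exposed. From now on the pack captures the lion whenever it can.

The first strategy rests on the fact that a lion which pins a hyena takes a step shorter than one. The near hyenas all use the time this gives them.

**Theorem 3.6.** *Let $m,k\ge2$. If no hyena is exposed initially and the lion is in the interior of the $(k+1)$-Hull, then the pack can force capture in polynomially many rounds while losing at most one hyena.*

*Proof.* Align and gather with $D=k+1$. Then let every favored hyena that is not at heel advance, regardless of protection, while the others hold. If a round offers no advance, all favored hyenas are at heel and capture the lion. We may therefore assume that at some point the lion pins an unprotected hyena.

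Say this hyena is on side $+$, so the lion's step is $u=\rho a$ with $a$ its direction. By (3), $\rho\le1-7c/8$. The pinned hyena is lost. In the same round, far hyenas hold and the other near hyenas move as follows.

- Each near hyena $i$ of side $+$ goes to heel. Its distance drops by $s=r-\varepsilon\le1$. This is legal because $a_i\cdot a\ge1/2$, so that
$$|u-sa_i|^2\le\rho^2-\rho s+s^2\le\max(\rho,s)^2\le1.$$
- Each near hyena of side $-$ goes to distance $\min(r,1-\varepsilon)$. Its offset changes by at most $\delta+\varepsilon=5c/8\le1-|u|$, so this is legal too.

At least $k$ near hyenas survive, and all of them now guard side $-$. That side is open, so its exposed hyenas are protected. The exposed hyenas of side $+$ are at heel. Each is within distance one of all these near survivors, whose distances from the lion are at most $1-\varepsilon$. Advances preserve these facts. Every step still favors at least $k$ survivors, so Lemma 3.5 finishes the game.

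After alignment, all but at most two rounds contain an advance. This gives the time bound. $\square$

### 3.4 Capture without Loss

The proof of Theorem 2.2 forces hyenas from both flanks to give up their posts. Our second strategy shows that the number counted there is enough.

**Theorem 3.7.** *Let $m,k\ge2$. If no hyena is exposed initially and the lion is in the interior of the $\lceil3k/2\rceil$-Hull, then the pack can force capture in polynomially many rounds without losing a hyena.*

*Proof.* Align and gather with $D=\lceil3k/2\rceil$. Let $n_+$ and $n_-$ be the numbers of near hyenas on the two sides, so that $n_++n_-\ge D$. If either is at least $k$, apply Lemma 3.5.

Otherwise choose as *escorts* $k-n_-$ near hyenas of side $+$ and $k-n_+$ near hyenas of side $-$. All other hyenas remain posted. The number of escorts is
$$2k-n_+-n_-\le2k-D\le D-k.$$
So every step favors at least $k$ posted hyenas, and each side has at least $k$ posted hyenas. Each side retains $n_++n_--k$ near posted hyenas. Consequently:

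$(*)$ The escorts, together with the near posted hyenas of either one side, number at least $k$.

Call a step *axial* if $|u\cdot v|>1/20$, and *lateral* otherwise. An axial step favors the entire side toward which the lion moves, since $1/20-1/200\ge c$. After such a step, the far posted hyenas of that side advance and everyone else holds.

After a lateral step $u$, an escort may change its offset by $\pm0.6v-u/4$, because
$$\left|\tfrac34u\pm0.6v\right|^2\le0.5625+0.36+0.045<(0.99)^2.$$
There is room to perturb each landing point by up to $0.001$. We do so to keep the escorts at distinct points, off the lines spanned by the posted hyenas. The escorts use only the first two lateral steps, and the posted hyenas hold in those rounds.

*First lateral step $u$.* The escorts of side $\pm$ start within $0.01$ of $\pm v$. They jump to within $0.011$ of
$$\pm0.4v-u/4.$$
Any two escorts are now within $0.822$ of each other. An escort of side $\pm$ is within $0.6+0.25+0.021<1$ of every point of $K_\pm$. By $(*)$, all escorts are protected.

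*Second lateral step $u'$.* The escorts of side $+$ hold. Those of side $-$ jump again, to within $0.012$ of
$$q=0.2v-(u+u')/4.$$
Any two escorts are now within $0.2+0.25+0.024<1$ of each other. For $0\le t\le1$,
$$|q-tv|^2\le0.64+0.25+2(0.8)\tfrac1{40}=0.93.$$
Since $\sqrt{0.93}+0.022<1$, every escort is within distance one of every point of $K_+$. By $(*)$, the escorts are protected, and once they are parked, side $+$ is open.

We stop this procedure after the second lateral step, or earlier if some side acquires $k$ near posted hyenas. Until then, every axial round contains an advance. When we stop, we park the escorts, and some side is open. Only escorts have been exposed. They have been protected throughout, and advances keep their protectors in $K_\pm$. Lemma 3.5 now finishes the game.

After alignment, all but at most three rounds contain an advance. This gives the time bound. $\square$

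Theorems 2.2, 3.6 and 3.7 together give our main result.

**Theorem 3.8.** *Consider planar positions with no exposed hyena, and let $k\ge2$. The least depth that guarantees capture is $k+1$. The least depth that guarantees capture without loss is $\lceil3k/2\rceil$. For each $D$ with $k+1\le D<3k/2$, there is a position of depth $D$ from which the pack can force capture with at most one loss, but cannot force capture without loss.*

## 4 A Lion That Kills at Once

In Cops and Attacking Robbers [4], an attacked cop leaves the game immediately. The corresponding rule here removes a hyena as soon as the lion lands on it, so that it does not count toward a capture. A bounded amount of extra depth still suffices, and now the $k$-Hull is insufficient in every dimension $m\ge2$.

**Proposition 4.1.** *Under this rule, let $m\ge2$ and $k\ge1$, and consider positions with no exposed hyena. Depth $k+2$ guarantees capture, and depth $k$ does not.*

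*Proof.* For the first claim, play the strategy of Theorem 3.6 for $(k+1)$-capture. The two games agree until that strategy places $k+1$ hyenas at the lion's location. At most one of these is pinned, and the other $k$ capture the lion.

For the second claim, let $e_1,\dots,e_m$ be the standard basis, $\ell=1/400$ and $Y=400(k+2)^2$. For $1\le j\le k$, place a front hyena at $\ell e_1+(1+j)e_2$, and rear hyenas at $-(2+j)e_1\pm Ye_i$ for $2\le i\le m$. The depth is $k$, by the calculation in Theorem 2.2 with $\beta$ taken to be a coordinate of largest absolute value among the last $m-1$.

The lion takes the step $e_1$ while no hyena is exposed. No hyena can reach it in such a round, since that would require $|z|^2\le2z\cdot e_1\le2\ell$. If a hyena becomes exposed, it is a front hyena, and the lion kills it. Only $k-1$ front hyenas remain, and the rear hyenas cannot reach the lion in that round. Afterwards every rear hyena has $z\cdot e_1\le-1$, so the lion escapes as in Lemma 2.1. $\square$

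## 5 Closing Remarks

A lion that can pin hyenas forces the pack to pay, but the price is small. When the hyenas start out of reach, one extra level of depth and one sacrifice suffice in every dimension $m\ge2$. A pack that refuses the sacrifice can win with depth $\lceil3k/2\rceil$, and in the plane it may need all of it.

For $m\ge3$ we have not determined the exact thresholds. The depth that guarantees capture is $k$ or $k+1$, and the depth that guarantees capture without loss lies between $k$ and $\lceil3k/2\rceil$. The proof of Theorem 2.2 does not extend, because in space a hyena can circle the lion's path while staying out of reach. It also remains open to close the gap of one in Proposition 4.1, and to decide which individual positions below the thresholds are winning.

## References

[1] A. I. Blagodatskikh. Simultaneous multiple capture in a simple pursuit problem. *J. Appl. Math. Mech.* 73 (2009), 36–40.

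[2] A. I. Blagodatskikh. Problem of simple group pursuit with equal opportunities at presence defenders evader. *Mat. Teor. Igr Pril.* 6:2 (2014), 32–41. English translation in *Autom. Remote Control* 77 (2016), 716–721.

[3] A. I. Blagodatskikh and A. S. Bannikov. Simultaneous multiple capture in the presence of evader's defenders. *Izv. Inst. Mat. Inform. Udmurt. Gos. Univ.* 62 (2023), 10–29.

[4] A. Bonato, S. Finbow, P. Gordinowicz, A. Haidar, W. B. Kinnersley, D. Mitsche, P. Prałat and L. Stacho. The robber strikes back. arXiv:1308.2843, 2013.

[5] S. D. Bopardikar and S. Suri. $k$-Capture in multiagent pursuit evasion, or the lion and the hyenas. arXiv:1108.1561, 2011.

[6] A. Clow, M. A. Huggan and M. E. Messinger. Cops and attacking robbers with cycle constraints. arXiv:2408.02225, 2024.

[7] R. Cole, M. Sharir and C. K. Yap. On $k$-hulls and related problems. *SIAM J. Comput.* 16 (1987), 61–77.

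[8] S. Kopparty and C. V. Ravishankar. A framework for pursuit evasion games in $\mathbb R^n$. *Inform. Process. Lett.* 96 (2005), 114–122.

[9] B. N. Pshenichnyi. Simple pursuit by several objects. *Cybernetics* 12 (1976), 484–485.
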